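# The Cost of One Stray Query in Active Nearest Neighbor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An active nearest neighbor regressor, such as the ANNR of Kravberg et al., keeps every point it queries as a generator of its Voronoi tessellation. We determine how much one misplaced query can cost when queries are confined to the cube $[0,1]^m$, $m\ge3$. For every $k\ge\mathrm{poly}(m)$ we construct a characteristic function which is exactly the nearest neighbor regressor of at most $k$ points. Yet every dataset containing a point outside a small corner of the cube needs more than $(k/\mathrm{poly}(m))^{m/2}$ points to bring the mean absolute error below $1/10$. The exponent is optimal: for fixed dimension, accuracy and number of prescribed points, $O(k^{m/2})$ points suffice for every $[0,1]$-valued regressor of $k$ points. As a consequence, there is a pair of functions that can be learned exactly with $\mathrm{poly}(m)$ queries if one query may be discarded. A procedure that keeps all its queries needs more than $2^m$ of them to reach error below $1/10$ with probability above $1/2$ on both functions.

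## 1. Introduction

Active function approximation involves two tasks: finding out what the function is, and storing it in a form that can be evaluated. The *Nearest Neighbor Regressor* (NNR) uses one set of points for both. Each query returns a value and also creates a Voronoi cell on which that value is predicted.

Kravberg et al. (2022) built on this principle in their *Active Nearest Neighbor Regressor* (ANNR). It starts from the vertices of a bounding cube and some random points. It then repeatedly queries the circumcenter of the Delaunay simplex with the largest lifted volume, moving the query to the boundary if it falls outside. They give a halting guarantee and report good accuracy, notably on characteristic functions. It is natural to ask how far a better querying rule could improve the method. An obvious goal would be to compete with the smallest dataset that represents the function, up to the cost of finding that dataset.

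We show that this goal is out of reach for every rule that queries inside the cube and keeps its queries. The first query is made before anything is known about the function. Although its label is correct, it changes the tessellation, and undoing the change can take exponentially many further points. This remains true if the whole function is revealed immediately afterwards.

Throughout, datasets lie in $[0,1]^m$ and the error is the mean absolute error under the uniform measure. Our contributions are the following.

*(i)* For $m\ge3$ and $k\ge\mathrm{poly}(m)$, we construct the NNR of at most $k$ points for which any one datapoint outside a small corner forces more than $(k/\mathrm{poly}(m))^{m/2}$ datapoints at error below $1/10$. On a variant, for any fixed small $\delta>0$, the ANNR has error at least $\frac12(1-2^{-m})-\delta$ up to $(k/\mathrm{poly}(m))^{(m-1)/2}$ queries. A constant predictor has error $\frac12$.

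*(ii)* We prove a matching upper bound $O(k^{m/2})$ for every $[0,1]$-valued NNR of $k$ points, when the dimension, the accuracy and the number of prescribed datapoints are fixed.

*(iii)* We deduce an exponential separation, on a known class of two functions, between procedures that keep all their queries and procedures that may discard one.

## 2. Related Work

**Active Nearest Neighbor Methods.** The guarantee of Kravberg et al. (2022) concerns halting and does not compare the ANNR with the best dataset for the target. Discarding data is the basis of the condensed nearest neighbor rule (Hart, 1968), and the pool-based active learner of Kontorovich et al. (2016) predicts from a compressed set. Black and So (2026) study the recovery of a hidden point set from nearest neighbor queries, where the difficulty is a lack of information. In our two-function class, one query identifies the target. Johny (2026) studies harmful insertions of correctly labeled examples into a random sample, and gives a class on which they force error of order $(\log n)/n$. In our setting the learner chooses every point itself.

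**Voronoi Covers.** Heath and Kasif (1993) and Salzberg et al. (1995) ask how many well-chosen points make the nearest neighbor rule reproduce a given partition. Bishop (2016) gives a polynomial bound in the plane. Thin parallel strips, which we also use, are a classical device in lower bounds for conforming meshes (Edelsbrunner and Tan, 1993). Our targets are already Voronoi partitions, so they are trivial instances of the covering problem until a point is prescribed. Our upper bound uses cells of width $h$ and thickness $h^2$. These proportions come from piecewise constant approximation on convex partitions (Davydov, 2012; Davydov et al., 2019).

**Nearest Neighbor Complexity.** Hajnal et al. (2020) prove exponential lower bounds on the number of points needed to represent certain Boolean functions. DiCicco et al. (2024) relate such representations to extrema of linear forms, and Kilic et al. (2024) encode decision lists by points with a hierarchy of scales. We use both ideas to realize our target by a small cluster. The lower bounds in that literature concern functions with no small representation. We know of no earlier superpolynomial bound on the cost of adding one prescribed point to a function that has one.

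## 3. Method

Let $A=[0,1]^m$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Given a finite nonempty dataset $P\subseteq A$, let $q(x)$ be a point of $P$ nearest to $x$. It is unique for almost every $x$, and ties are broken in any fixed way. The NNR of $f:A\to[0,1]$ is $\widetilde f=f\circ q$, and its error is
$$\mathrm{MAE}(f,P)=\int_A|f-\widetilde f|.$$

### 3.1. Active Procedures

**Definition 3.1.** A function $f:A\to[0,1]$ is *$k$-representable* if it equals its own NNR for some dataset $S\subseteq A$ with at most $k$ points.

**Definition 3.2.** An *active procedure* queries points of $A$ one at a time, depending on the values seen so far and on internal randomness. It is *cumulative* if it outputs the NNR of all the queried points, and *selective* if it may output the NNR of a subset.

Initial datapoints count as queries, and running time is unrestricted. The ANNR is cumulative for every lifting coefficient, with either the exact or the approximate Delaunay triangulation.

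### 3.2. Striped Cones

For $x=(x',x_m)\in A$ with $x_m>0$, put $y=y(x)=x'/x_m\in\mathbb R^{m-1}$. This vector records the ray from the origin through $x$.

**Definition 3.3.** Given a positive integer $n$, the $i$-th *strip* is $R_i=\{x\in A: x_m>0,\ \lfloor ny_1\rfloor=i\}$. Given *frequencies* $\omega_0,\omega_1,\ldots\in\mathbb R^{m-1}$, the *striped cone* is the function
$$g(x)=\lfloor\omega_i\cdot y\rfloor \bmod 2,\qquad x\in R_i .$$

Thus each strip is cut into slabs with alternating values, and all the walls pass through the origin.

### 3.3. Choosing the Frequencies

Fix $m\ge3$ and $0<\delta<1/8$, and set
$$\eta=\frac\delta{16},\qquad D=\Big\lceil\frac{3m}{\eta^2}\log\frac{9m}\eta\Big\rceil,\qquad T=2D,\qquad L=\frac{17}{\eta^2},$$
$$K=\frac{24m^2T^2}{\eta^3},\qquad r=\frac{\eta^2}m,\qquad B=\frac{2^{12}LmK^2}{\eta^6r^2}.$$
In particular $B\le(m/\delta)^{O(1)}$. For an integer $k\ge B$ let $n=\lfloor\eta\sqrt{k/(4Lm)}\rfloor$. Then $n^2\ge\eta^2k/(16Lm)$, so
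$$\Big(\frac{n\eta^2r}{16K}\Big)^2\ge\frac kB\ge1. \tag{1}$$
This implies $T/n<\eta$ and $K/n\le r/16$.

Lemma A.1 provides vectors $w_0,\ldots,w_{D-1}\in\mathbb R^{m-1}$ with $\|w_a\|=1$ such that, for every $u\in\mathbb R^{m-1}$,
$$|w_a\cdot u|\ge\tfrac\eta4\|u\|\quad\text{for at least }(1-\eta)D\text{ indices }a. \tag{2}$$
We define two striped cones $g_\theta$, for $\theta\in\{\frac12,1\}$, by
$$\omega_{2a}=Ln\,w_{a\bmod D},\qquad \omega_{2a+1}=\begin{cases}n^2e_1&\text{if }\theta=\frac12,\\ \omega_{2a}&\text{if }\theta=1.\end{cases}$$
The frequencies have period $T$, and $\theta$ is the fraction of strips that use the vectors $w_a$.

Our target $f_\theta$ is a $k$-representable characteristic function which agrees with $g_\theta$ outside a set of volume at most $9\eta$. Lemma A.2 constructs it from a cluster of points near the origin, at mutual distances at least $k^{-O(1)}$.

## 4. Theoretical Results

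All proofs are in the Appendix.

### 4.1. Geometric Interpretation

We first describe the mechanism informally. An NNR is constant on the segment from $x$ to $q(x)$. To be accurate near $x$, it therefore needs this segment to be almost parallel to the slabs at $x$.

The map $q$ is the gradient of a convex function, so its total variation is bounded however large the dataset is. It thus changes little across a typical run of $T$ strips, while the slabs turn through many directions. The only direction parallel to all of them is radial. Accuracy then requires $q(x)$ to lie almost on the ray from the origin through $x$.

A cluster at the origin meets this requirement for all rays at once. However, a point elsewhere in the cube is closer than the origin to at least half of the volume, and further queries cannot return that region to the cluster. There, every thin bundle of rays needs its own datapoint. For $\theta=\frac12$ the bundles have width about $1/n$ in $m-2$ directions and $1/n^2$ in the remaining one. This gives about $n^m\approx k^{m/2}$ datapoints.

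### 4.2. Lower Bound

Put $\alpha_{1/2}=m/2$ and $\alpha_1=(m-1)/2$.

**Proposition 4.1.** *Let $m\ge3$, $0<\delta<1/8$ and $k\ge B$, where $B\le(m/\delta)^{O(1)}$ is as in Sec. 3.3. For each $\theta\in\{\frac12,1\}$ there is a $k$-representable $f_\theta:A\to\{0,1\}$ such that the following holds for every dataset $P\subseteq A$ with $|P|\le(k/B)^{\alpha_\theta}$.*

1. *If $P$ contains a point outside $[0,\delta]^m$, then $\mathrm{MAE}(f_\theta,P)\ge\theta/4-\delta$.*
2. *If $P$ contains the vertices of $A$, then $\mathrm{MAE}(f_\theta,P)\ge\frac\theta2(1-2^{-m})-\delta$.*

*Both bounds remain valid if arbitrary real values are assigned to the Voronoi cells of $P$.*

The second item applies to the ANNR with its initialization at the vertices. The last sentence shows that relabeling the datapoints does not help.

### 4.3. Repair Guarantees

The exponent $m/2$ cannot be increased by choosing another target.

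**Proposition 4.2.** *For all $m\ge2$, $t\ge0$ and $\varepsilon>0$ there is a constant $C=C(m,t,\varepsilon)$ with the following property. For every $k$-representable $f$ and every $P_0\subseteq A$ with at most $t$ points, there is a dataset $P$ with $P_0\subseteq P\subseteq A$, $|P|\le Ck^{m/2}$ and $\mathrm{MAE}(f,P)\le\varepsilon$.*

For fixed $m\ge3$ and $0<\varepsilon<1/8$, the worst-case number of datapoints needed after one stray query is therefore $\Theta(k^{m/2})$. In the plane it is $O(k)$, so the phenomenon starts in dimension three.

### 4.4. Keeping and Discarding Queries

**Proposition 4.3.** *Let $m,\delta,k$ be as in Proposition 4.1 and let $2\le M\le2^m$. There is a family of $M$ characteristic functions, all $k$-representable, with the following properties for procedures that know the family.*

1. *A selective procedure attains error zero on every member. It keeps at most $k$ queries and discards at most $M-1$.*
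2. *Every cumulative procedure with at most $(k/B)^{m/2}$ queries has, on some member, error at least $1/8-\delta$ with probability at least $1-1/M$.*
3. *For every $\varepsilon>0$, a cumulative procedure attains error at most $\varepsilon$ on every member with at most $C(m,M-1,\varepsilon)k^{m/2}$ queries.*

For example, take $M=2$, $\delta=1/40$ and $k=\lceil4B\rceil$. With one discarded query, $k+1=\mathrm{poly}(m)$ queries give error zero. Without discarding, $2^m$ queries leave error at least $1/10$ on one of the two functions with probability at least $1/2$.

## 5. Conclusion and Future Work

Using the same points to explore a function and to represent it can raise the size of the dataset from $k$ to order $k^{m/2}$. In the worst case, no change to the querying rule of the ANNR inside the cube removes this loss. On our examples, deleting datapoints removes it entirely.

The examples are discontinuous and highly oscillatory, and the polynomial $B$ has large degree. They do not predict the behavior of the ANNR on the functions in its original experiments. It remains open how large the loss can be for less oscillatory targets, and whether a selective procedure can approximate every $k$-representable function to constant error with $\mathrm{poly}(k,m)$ queries.

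## A. Proofs of Theoretical Results

### A.1. The Target Function

**Lemma A.1.** *There are vectors $w_0,\ldots,w_{D-1}$ with $\|w_a\|=1$ that satisfy (2).*

*Proof.* Draw the $w_a$ independently and uniformly from $[-1,1]^{m-1}$. If $\|v\|=1$, then $w_a\cdot v$ has density at most $1/2$, so $|w_a\cdot v|<\eta/2$ with probability at most $\eta/2$. By Hoeffding's inequality, this happens for more than $\eta D$ indices with probability at most $e^{-D\eta^2/2}$.

The unit sphere of $\|\cdot\|$ has an $\eta/(4m)$-net with at most $(9m/\eta)^m$ points. By the choice of $D$, some outcome works for all of them. Passing from a net point to a nearby unit vector changes each scalar product by at most $\eta/4$, which gives (2). Normalizing the $w_a$ can only increase $|w_a\cdot u|$. ∎

We will use the following estimate. If $\|\omega\|\ge1$ and $\zeta>0$, then
$$\mathrm{Vol}\{x\in A:\mathrm{dist}(\omega\cdot y,\mathbb Z)<\zeta\}\le4\zeta. \tag{3}$$
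Indeed, fix all coordinates of $x$ except one at which $\omega$ attains its norm. Then $\omega\cdot y$ is uniform on an interval of length at least $1$.

**Lemma A.2.** *There is a $k$-representable $f_\theta:A\to\{0,1\}$ which equals $g_\theta$ outside a set of volume at most $9\eta$. Its representing points are at mutual distances at least $k^{-O(1)}$.*

*Proof.* Let $I$ be the set of pairs $(i,l)$ such that $\lfloor ny_1\rfloor=i$ and $\lfloor\omega_i\cdot y\rfloor=l$ for some $y\in[0,1/\eta]^{m-1}$. There are at most $2n/\eta$ values of $i$. For each, there are at most $Lnm/\eta$ values of $l$ (at most $n$ when $\omega_i=n^2e_1$). Hence $|I|\le k$.

For an integer $l$, let
$$\psi_l(z)=(l+\tfrac12)z-\tfrac12(l+\tfrac12)^2=\tfrac12z^2-\tfrac12(z-l-\tfrac12)^2.$$
As a function of $l$, this is maximal at $\lfloor z\rfloor$, with margin $\mathrm{dist}(z,\mathbb Z)$ over all other integers. Put $\Gamma=2Lmn^2/\eta$ and $\Lambda=3\Gamma^2/\eta$. For $(i,l)\in I$ and $y\in[0,1/\eta]^{m-1}$ we have $|\omega_i\cdot y|\le\Gamma/2$ and $|l+\frac12|\le\Gamma$, so $|\psi_l(\omega_i\cdot y)|\le\Gamma^2$. Define $v_{il}\in\mathbb R^m$ by
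$$v_{il}\cdot x=x_m\big(\Lambda\psi_i(ny_1)+\psi_l(\omega_i\cdot y)\big).$$
The right-hand side is indeed linear in $x$.

Suppose that $x_m\ge\eta$, that $\mathrm{dist}(ny_1,\mathbb Z)\ge\eta$, and that $\mathrm{dist}(\omega_i\cdot y,\mathbb Z)\ge\eta/T$ for all $i$. By (3) and periodicity, this excludes volume at most $9\eta$. The pair $(i,l)$ determined by $x$ then maximizes $v_{il}\cdot x$. It beats pairs with another first index by at least $x_m(\Lambda\eta-2\Gamma^2)\ge\eta$, and the remaining pairs by at least $\eta^2/T$.

Let $R=\max\|v_{il}\|$ and $\xi=\eta^2/(4mTR^2)$. Give the label $l\bmod2$ to the point
$$s_{il}=\xi\big(v_{il}+(R,\ldots,R)\big)\in A.$$
Up to terms independent of $(i,l)$, the quantity $|x-s_{il}|^2$ equals $-2\xi\,v_{il}\cdot x+|s_{il}|^2$. Moreover $|s_{il}|^2\le4m\xi^2R^2=\xi\eta^2/T$. So the nearest point to $x$ is the one given by the maximizing pair, and its label is $g_\theta(x)$.

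The first $m-1$ coordinates of $v_{il}$ form the vector $\Lambda(i+\frac12)ne_1+(l+\frac12)\omega_i$. Its second term has maximum norm at most $\Gamma^2$, and $\|\omega_i\|\ge1$. Hence distinct pairs give vectors at distance at least $1$. The $s_{il}$ are therefore at distances at least $\xi$, and $\xi\ge k^{-O(1)}$ because $m,1/\eta,L,T,n\le k$. We take $f_\theta$ to be the NNR of these labeled points. ∎

### A.2. The Lower Bound

Fix a dataset $P\subseteq A$ with nearest point map $q$, and let $F$ be any real function of $q(x)$. The first lemma is a quantitative form of the known fact that monotone maps have bounded variation (Alberti and Ambrosio, 1999).

**Lemma A.3.** *Let $0\le s<1$. Then*
$$\int_{A\cap\{x_1\le1-s\}}|q(x+sx_me_1)-q(x)|\,dx\le ms.$$

*Proof.* The function $\varphi_\beta(x)=\beta^{-1}\log\sum_{p\in P}e^{\beta(p\cdot x-|p|^2/2)}$ is smooth and convex. Its gradient lies in $A$ and tends to $q$ almost everywhere as $\beta\to\infty$. Its Hessian $H$ is positive semidefinite, so $|He_1|\le\mathrm{tr}\,H$.

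Since $\partial_j\varphi_\beta\in[0,1]$, integration in $x_j$ gives $\int_AH_{jj}\le1$. Thus $\int_A|He_1|\le m$. Integrating along lines parallel to $e_1$ proves the inequality for $\nabla\varphi_\beta$, and dominated convergence proves it for $q$. ∎

For $x$ with $x_m>0$ and a unique nearest datapoint $q=(q',q_m)$, define
$$u(x)=q'-q_m\,y(x).$$
This vector vanishes exactly when $q$ lies on the ray through $x$. Along the segment $x_\tau=(1-\tau)x+\tau q$, $0\le\tau<1$, we have
$$y(x_\tau)=y(x)+\frac{\tau}{(x_\tau)_m}\,u(x). \tag{4}$$
Call such a point $x\in R_i$ *exposed* if
$$\mathrm{dist}(ny_1,\mathbb Z)\ge\eta\qquad\text{and}\qquad|\omega_i\cdot u(x)|>\eta^{-1}\max\{m+1,\ n|u_1(x)|\}.$$
Let $X$ be the set of exposed points.

**Lemma A.4.** $\int_A|g_\theta-F|\ge\frac12(1-\eta)\mathrm{Vol}(X)$.

*Proof.* Let $x\in X\cap R_i$. By (4) and $(x_\tau)_m\le1$, the phase $\omega_i\cdot y(x_\tau)$ has changed by exactly $\pm1$ at some time $\tau<\eta/(m+1)$. Put $\Phi(x)=x_\tau$. At that time $ny_1$ has changed by $n|u_1|/|\omega_i\cdot u|<\eta$ in absolute value, so $\Phi(x)\in R_i$. Hence $g_\theta$ takes different values at $x$ and $\Phi(x)$. These two points have the same unique nearest datapoint, so $\Delta=|g_\theta-F|$ satisfies
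$$\Delta(x)+\Delta(\Phi(x))\ge1.$$

The map $\Phi$ preserves the nearest datapoint $q$, the ray from $q$, and the strip. Fix these three and let $\rho=|x-q|$. On the part of the ray where $x_m>0$, the phase is a fractional linear function of $\rho$. Its derivative is $c/x_m^2$ for a constant $c\ne0$, and $\Phi$ shifts it by $-\mathrm{sign}(c)$. Therefore $\Phi$ is injective.

The new radius is $(1-\tau)\rho$. Its derivative with respect to $\rho$ is $(\Phi(x)_m/x_m)^2\ge(1-\tau)^2$, where we used $q_m\ge0$. In polar coordinates around $q$, the map $\Phi$ thus multiplies volume by at least $(1-\tau)^{m+1}\ge1-\eta$. It follows that
$$\mathrm{Vol}(X)\le\int_X\Delta+\int_X\Delta\circ\Phi\le\frac2{1-\eta}\int_A\Delta.\qquad∎$$

Let $W=\{x\in A:\|q(x)\|\ge r\}$ be the region served by datapoints away from the origin.

**Lemma A.5.** *If $|P|\le(k/B)^{\alpha_\theta}$, then $\mathrm{Vol}(X)\ge\theta\,\mathrm{Vol}(W)-9\eta$.*

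*Proof.* **Points aligned with their datapoint.** Let $Z$ be the set of $x$ with $q(x)_m\ge\eta r/4$ and $\|u(x)\|\le2K/n$. If $\theta=\frac12$, we also require $|u_1(x)|\le2K/n^2$.

Given $q$ and $x_m$, the vector $x'=x_m(q'-u)/q_m$ of such a point lies in a box with sides at most $16K/(\eta rn)$. If $\theta=\frac12$, one side is shorter by a further factor $n$. By (1) and $2\alpha_\theta\ge m-1$,
$$\mathrm{Vol}(Z)\le|P|\Big(\frac{16K}{\eta r}\Big)^{m-1}n^{-2\alpha_\theta}\le\eta.$$

**Translates.** For $0\le j<T$ put $x^j=x+(j/n)x_me_1$. Then $y(x^j)=y(x)+(j/n)e_1$, so these points lie in $T$ consecutive strips whenever they lie in $A$. Let $\sigma=mT^2/(\eta n)$. Call $x$ *regular* if:

- $x_m\ge\eta$, $x_1\le1-T/n$ and $\mathrm{dist}(ny_1,\mathbb Z)\ge\eta$;
- every $x^j$ has a unique nearest datapoint $q^j$, and $|q^j-q^0|\le\sigma$.

The first item fails on volume at most $6\eta$, by (3). For each $j$, Lemma A.3 and Markov's inequality show that the second item excludes a further volume at most $mT/(n\sigma)=\eta/T$. So the irregular points have volume at most $7\eta$.

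For regular $x$, write $u=u(x)$ and $u^j=u(x^j)$. Since $\|y\|\le1/\eta$,
$$\|u^j-u\|\le\sigma+\frac\sigma\eta+\frac Tn\le\frac{3\sigma}\eta=\frac{\eta K}{8mn}. \tag{5}$$
We claim that if $x\in W$ is regular, then at least $(1-\eta)\theta T$ of the points $x^j$ lie in $X\cup Z$.

**Case $\|u\|\ge K/n$.** By (2), at least $(1-\eta)\theta T$ of the $x^j$ lie in strips with frequency $Lnw_a$, where $|w_a\cdot u|\ge\eta\|u\|/4$. For these, (5) gives $|w_a\cdot u^j|\ge\eta\|u\|/8$ and $|u_1^j|\le2\|u\|$. Hence
$$|Lnw_a\cdot u^j|>\frac{2n\|u\|}\eta\ge\eta^{-1}\max\{2K,\ n|u^j_1|\},$$
and $x^j$ is exposed.

**Case $\|u\|<K/n$.** For every $j$ we have $\|u^j\|\le2K/n\le r/4$ and $\|q^j\|\ge r-\sigma\ge r/2$. The identity $(q^j)'=u^j+q_m^jy(x^j)$ gives $\|q^j\|\le r/4+q^j_m/\eta$. Therefore $q^j_m\ge\eta r/4$.

If $\theta=1$, all the $x^j$ lie in $Z$. If $\theta=\frac12$, consider the $T/2$ points $x^j$ in odd strips, where the frequency is $n^2e_1$. Each of them either lies in $Z$ or satisfies $n^2|u_1^j|>2K$. In the latter case it is exposed, because $2K\ge(m+1)/\eta$ and $n>1/\eta$. This proves the claim.

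Each map $x\mapsto x^j$ is a shear and preserves volume. Integrating the claim gives
$$\mathrm{Vol}(X)+\mathrm{Vol}(Z)\ge(1-\eta)\theta\,(\mathrm{Vol}(W)-7\eta),$$
and the lemma follows. ∎

**Proof of Proposition 4.1.** Lemmas A.2, A.4 and A.5 give
$$\int_A|f_\theta-F|\ge\tfrac\theta2\mathrm{Vol}(W)-14\eta. \tag{6}$$
Let $x\notin W$ and $p\in P$. From $|x-q(x)|\le|x-p|$ and $x\cdot q(x)\le mr=\eta^2$ we obtain
$$x\cdot p\le\tfrac12|p|^2+\eta^2\le\tfrac12\sum_jp_j+\eta^2. \tag{7}$$

For uniform $x$, the variable $x\cdot p$ is symmetric about $\frac12\sum_jp_j$ and has density at most $1/\|p\|$. If $\|p\|>\delta$, then (7) gives $\mathrm{Vol}(W)\ge\frac12-\eta^2/\delta\ge\frac12-\eta$.

If $P$ contains $e_1,\ldots,e_m$, then (7) gives $x_j\le\frac12+\eta^2$ for all $j$. Hence $\mathrm{Vol}(W)\ge1-(\frac12+\eta^2)^m\ge1-2^{-m}-\eta$.

Inserting these bounds into (6) and recalling $\delta=16\eta$ proves both items, for arbitrary values on the cells. ∎

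### A.3. The Upper Bound

This subsection does not use the parameters of Sec. 3.3. Let $S$ represent $f$. Write $s(x)$ for a point of $S$ nearest to $x$, and $\rho(x)=|x-s(x)|$. We will add points on a bounded number of level sets of $\rho$.

We may assume $\varepsilon<1/10$. It suffices to obtain error $O_m(\varepsilon)$, with a constant depending only on $m$. All other implied constants may depend on $m,t,\varepsilon$.

Consider the Voronoi cells of $S$ intersected with $A$, and call a cell $Q$ *large* if $\mathrm{Vol}(Q)\ge\varepsilon/k$. By the theorem of John (1948), there are a point $c$ and a centered ellipsoid $J$ with $c+J\subseteq Q\subseteq c+mJ$. For large $Q$ put
$$E_Q=\frac\varepsilon mJ,\qquad Q^i=c+\Big(1-\frac{i\varepsilon}m\Big)(Q-c)\quad(0\le i\le3),\qquad\kappa=\frac\varepsilon{2m^2}.$$
By convexity,
$$Q^{i+1}+E_Q\subseteq Q^i,\qquad\kappa(Q-Q)\subseteq E_Q. \tag{8}$$
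Let $U^i$ be the union of the sets $Q^i$ over the large cells. Then $\mathrm{Vol}(U^3)\ge1-4\varepsilon$.

Let $a_Q\le b_Q$ be the two shortest semi-axes of $E_Q$. All semi-axes are at most $\sqrt m$, and $\mathrm{Vol}(E_Q)=\Omega(1/k)$. Therefore
$$a_Qb_Q=\Omega(1/k). \tag{9}$$

**Lemma A.6.** *For every $C_1\ge1$ there is $c_1=c_1(m,\varepsilon,C_1)>0$ such that the following holds for $0<h\le c_1/\sqrt k$. If $Y\subseteq U^1$ is nonempty and has diameter at most $h$, there is a unit vector $e$ such that every large $Q$ with $Q^1\cap Y\ne\emptyset$ satisfies*
$$\{v:|v|\le h,\ |e\cdot v|\le C_1h^2\}\subseteq E_Q.$$

*Proof.* Let $n_Q$ be a unit vector along the shortest axis of $E_Q$. Among the cells in question, choose $Q_*$ with the largest $b_{Q_*}$, and set $e=n_{Q_*}$.

For another such cell $Q$, take $z\in Q^1\cap Y$ and $z_*\in Q_*^1\cap Y$. By (8), the ellipsoids $z+E_Q$ and $z_*+E_{Q_*}$ lie in different cells, so a hyperplane separates them. Each has half-width at most $h$ along its unit normal. The components of this normal orthogonal to $n_Q$ and to $e$ thus have length at most $h/b_Q$. After choosing the sign of $n_Q$, we get $|n_Q-e|\le3h/b_Q$. This also holds for $Q=Q_*$.

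For $v$ as in the statement, $|n_Q\cdot v|\le(C_1\sqrt m+3)h^2/b_Q$. By (9), for small $c_1$ this is at most $a_Q/2$, and also $|v|\le b_Q/2$. These two inequalities imply $v\in E_Q$. ∎

The next estimates are standard for distance functions (compare Federer, 1959; Kneser, 1951). We include their short proofs.

**Lemma A.7.** *Let $z,\tilde z\in U^1$.*

1. *$|s(z)-s(\tilde z)|\le(1+1/\kappa)|z-\tilde z|$.*
2. *If $\rho(z)=\rho(\tilde z)$, then $|(z-s(z))\cdot(\tilde z-z)|\le|\tilde z-z|^2/(2\kappa)$.*
3. *For $0<h<r$, the set $\{x\in A:|\rho(x)-r|\le h\}$ has volume at most $2mh/r$.*

*Proof.* By (8), the point $z^+=z+\kappa(z-s(z))$ lies in the cell of $z$, and likewise for $\tilde z^+$. Hence $(z^+-\tilde z^+)\cdot(s(z)-s(\tilde z))\ge0$. Expanding and applying the Cauchy–Schwarz inequality gives the first item.

For the second, note that $|\tilde z-s(z)|\ge|z-s(z)|$ and $|\tilde z-z^+|\ge\rho(z^+)-\rho(\tilde z)=|z-z^+|$. Squaring these inequalities bounds the scalar product from below and from above.

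For the third, contract each cell towards its generator by the factor $\gamma=(r-h)/(r+h)$. This shows $\mathrm{Vol}\{\rho\le r-h\}\ge\gamma^m\mathrm{Vol}\{\rho\le r+h\}$, and $1-\gamma^m\le2mh/r$. ∎

**Proof of Proposition 4.2.** Up to the final count, the implied constants below do not depend on $C_1$ or $h$. We choose $C_1$ larger than all of them. We then take $h=c_2/\sqrt k$ with a sufficiently small constant $c_2\le c_1$.

**Levels.** Choose $0<\mu\le\kappa/2$, depending only on $m,t,\varepsilon$, such that $t$ balls of radius $2\mu\sqrt m$ have total volume at most $\varepsilon$. By the pigeonhole principle, some $r_0=\mu2^{-i}$ with $0\le i<\lceil1/\varepsilon\rceil$ satisfies $\mathrm{Vol}\{r_0/2\le\rho<r_0\}\le\varepsilon$. Put $r_j=r_0(1+\mu)^j$, stopping at the first value above $\sqrt m$. This defines $O(1)$ levels
$$\Sigma_j=\{z\in U^1:\rho(z)=r_j\}.$$

Let $x\in Q^3$ have $\rho(x)\ge r_0$. Write $s=s(x)$, let $r_j$ be a radius nearest to $\rho(x)$, and set $x^*=s+r_j(x-s)/\rho(x)$. Then $|\rho(x)-r_j|\le\mu\min\{\rho(x),r_j\}$. By (8),
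$$x^*\in Q^2\cap\Sigma_j,\qquad x=x^*+\beta(x^*-s)\ \text{ with }|\beta|\le\mu.$$

Tile space by a grid of cubes of diameter $h$, called *blocks*. Under a uniformly random translation of the grid, $x^*$ is within $5\varepsilon h$ of the boundary of its block with probability $O_m(\varepsilon)$. Fix a translation for which this happens on a set of $x$ of volume $O_m(\varepsilon)$.

**The dataset.** Consider a block $G$ and a level $j$ with $Y=G\cap\Sigma_j\ne\emptyset$. Fix $z_Y\in Y$ and put $\nu=(z_Y-s(z_Y))/r_j$. Let $e$ be given by Lemma A.6, and let $V$ be a two-dimensional subspace containing $e$ and $\nu$.

Choose $O(1)$ translates $\Pi$ of $V$ such that every point of $G$ is within $\varepsilon h$ of one of them. In each, take a maximal $h^2$-separated subset of $Y\cap\Pi$. Let $P$ consist of all these points, together with $S$ and $P_0$.

By Lemma A.7(2), each set $Y\cap\Pi$ lies in a rectangle with sides $O(h)$ and $O(h^2)$. It therefore contributes $O(1/h)$ points. By Lemma A.7(3), each level meets $O(h^{1-m})$ blocks contained in $A$, and only $O(h^{1-m})$ other blocks meet $A$. Hence
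$$|P|\le k+t+O(h^{-m})=O(k^{m/2}).$$

**Exceptional points.** We disregard $x$ in each of the following cases:

- $x\notin U^3$, or $x$ is within $2\mu\sqrt m$ of $P_0$;
- $r_0/2\le\rho(x)<r_0$, or $\rho(x)$ is within $h$ of some midpoint $(r_j+r_{j+1})/2$;
- $x^*$ is defined and within $5\varepsilon h$ of the boundary of its block.

The total volume is $O_m(\varepsilon)+O(h)=O_m(\varepsilon)$. We show that $\widetilde f(x)=f(x)$ for every other $x$.

If $\rho(x)<r_0/2$, then $s(x)$ is closer to $x$ than $P_0$ and all the levels, and we are done. Otherwise, let $Q,s,j,x^*,\beta$ be as above. Let $G$ be the block of $x^*$, with the associated $Y,\nu,e,V$.

**A reference point on each nearby plane.** Let $\Pi$ be one of the planes chosen for $Y$, at distance at most $4\varepsilon h$ from $x^*$. Let $x^*+w$ be the orthogonal projection of $x^*$ on $\Pi$, so that $w\perp V$.

By Lemma A.7(1), the unit vector $\nu^*=(x^*-s)/r_j$ satisfies $|\nu^*-\nu|=O(h)$. Hence $\nu^*\cdot w=O(h^2)$ and $\nu^*\cdot\nu\ge\frac12$. The function
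$$\tau\mapsto|x^*+w+\tau\nu-s|^2-r_j^2=2r_j(\nu^*\cdot\nu)\tau+\tau^2+O(h^2)$$
therefore has a zero $\tau=O(h^2)$. Put $z_\Pi=x^*+w+\tau\nu\in\Pi$.

We have $|z_\Pi-x^*|<5\varepsilon h$, so $z_\Pi\in G$. We also have $e\cdot(z_\Pi-x^*)=O(h^2)$, so Lemma A.6 and (8) give $z_\Pi\in Q^1$. Thus $z_\Pi\in Y\cap\Pi$. By maximality, some datapoint in $Y\cap\Pi$ is within $h^2$ of $z_\Pi$.

**The nearest datapoint lies on the same level.** Applying the previous step to a plane within $\varepsilon h$ of $x^*$ yields a datapoint $z_1\in Y$ with $|z_1-x^*|\le2\varepsilon h$. Its distance from $x$ is less than $|\rho(x)-r_j|+h$.

For small $h$, the points of $S$, of $P_0$ and of the other levels are all farther than this. Here we use $|\rho(x)-r_j|\le\mu\rho(x)$ and the fact that $x$ is not exceptional. So $z=q(x)$ is one of the points added on $\Sigma_j$.

**The nearest datapoint lies in the same cell.** Let $z_0\in Q^1\cap\Sigma_j$ and $\tilde z\in\Sigma_j$. We have $z_0-x=(1+\beta)(z_0-x^*)-\beta(z_0-s)$. Lemma A.7(2) and $|\beta|\le\kappa/2$ then give
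$$|\tilde z-x|^2-|z_0-x|^2=\vartheta\,|\tilde z-z_0|^2+2(1+\beta)(\tilde z-z_0)\cdot(z_0-x^*) \tag{10}$$
for some $\vartheta\in[\frac12,\frac32]$ depending on the points.

First take $z_0=x^*$, so that the last term vanishes. Comparing $\tilde z=z$ with $\tilde z=z_1$ gives $|z-x^*|\le\sqrt3\,|z_1-x^*|<4\varepsilon h$. Hence $z$ lies in the interior of $G$, and it was added on a plane $\Pi$ chosen for $Y$ within $4\varepsilon h$ of $x^*$.

Next take $z_0=z_\Pi$. For $\tilde z\in Y\cap\Pi$ the vector $\tilde z-z_\Pi$ is orthogonal to $w$, so the last term of (10) is $O(h^2)|\tilde z-z_\Pi|$. Comparing $z$ with the datapoint within $h^2$ of $z_\Pi$ gives
$$\tfrac12|z-z_\Pi|^2-O(h^2)|z-z_\Pi|\le O(h^4).$$
Therefore $|z-z_\Pi|=O(h^2)$, and so $e\cdot(z-x^*)=O(h^2)$. Since also $|z-x^*|\le h$, Lemma A.6 and (8) give $z\in Q^1$. Both $x$ and $z$ lie in the interior of $Q$, so $\widetilde f(x)=f(z)=f(x)$. ∎

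### A.4. The Separation

**Proof of Proposition 4.3.** Choose $M$ vertices of $A$. For each, transport $f_{1/2}$ by a symmetry of the cube that sends the origin to that vertex.

As long as two different members agree with the observed values, query a point where they differ. After at most $M-1$ queries the target is known. A selective procedure now discards these points and queries a representing set, which proves the first item. A cumulative procedure takes them as $P_0$ in Proposition 4.2, which proves the third.

For the second item, note that the distribution of the first query does not depend on the target. The $M$ corner cubes of side $\delta$ are disjoint, so one of them contains the first query with probability at most $1/M$. Take the corresponding member as the target. Whenever the first query misses its corner cube, Proposition 4.1(1) applies to the final dataset, however the later queries are chosen. The error is then at least $1/8-\delta$. ∎
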